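# Information Bound for Bandwidth Selection Below the Bickel–Ritov Threshold: Densities with Superposed Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information bound of Wu and Lin (2000) for selecting the bandwidth of a kernel estimate of $f^{(k)}$ holds once $f$ has more than $2k+4$ derivatives. Selectors known to attain it need a further quarter of a derivative, because of the Bickel–Ritov threshold $2m+1/4$ for root $n$ estimation of $\int(f^{(m)})^2$. We determine how much of this quarter is needed when $f$ is bounded and its spectral tail is an unknown superposition of power laws, plus a remainder required to be at most a quarter of a derivative smoother. Over such classes, the minimax exponent for $\int(f^{(m)})^2$ is the smaller of $1/2$ and a hitting probability of planar Brownian motion.

Almost all paths of a large family of random series, including multifractional ones, have such spectra. For this family the threshold $1/4$ for $\int f^2$ becomes $0.1380\ldots$. For bandwidth selection with a symmetric nonnegative kernel having four moments, the thresholds $4.25$, $6.25$, $8.25$ at $k=0,1,2$ become about $4.0217$, $6.0151$, $8.0115$. Above the new threshold, one selector attains the information bound at almost every path, without knowing the law of the series. Between $2k+4$ and the threshold, every selector misses the root $n$ rate with positive probability under some Gaussian law in the family. If only one unknown power law is present, the bound is attained at every smoothness above $2k+4$.

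*Key words and phrases:* Bandwidth selection, density derivatives, harmonic measure, information bounds, quadratic functionals, random series.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with density $f$ and characteristic function $\varphi$. For a symmetric probability density $w$, consider the estimate

$$\hat f_h^{(k)}(x)=(nh^{k+1})^{-1}\sum_{i=1}^n w^{(k)}\{(x-X_i)/h\},\tag{1.1}$$

and let $h_k(f)$ minimize its mean integrated squared error $MISE_k(h)$. Write $\theta_m(f)=\int(f^{(m)})^2$. Fan and Marron (1992) for $k=0$, and Wu and Lin (2000) for all $k$, showed that the mean squared relative error of a selector of $h_k(f)$ is at least $B_k^2(f)/n$ in the local asymptotic minimax sense, where

$$B_k^2(f)=\frac{4\,\mathrm{Var}\,f^{(2k+4)}(X_1)}{\{(2k+5)\theta_{k+2}(f)\}^2}.\tag{1.2}$$

The selectors of Wu (1997) attain this bound when $f$ is smooth enough.

The lower bound only needs smoothness $s>2k+4$, and it is natural to ask whether it describes the true difficulty in that whole range. Selecting $h_k(f)$ amounts to estimating $\theta_m(f)$ with $m=k+2$. Bickel and Ritov (1988) proved that efficient estimation of $\theta_m$ is possible for $s>2m+1/4$, whereas for $m<s<2m+1/4$ the best rate is

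$$n^{-4(s-m)/(4s+1)}.\tag{1.3}$$

Hall and Marron (1991) gave related lower bounds for bandwidth selection, and Ritov and Bickel (1990) used $\theta_0$ to show that a finite information bound may be unattainable. The same quarter appears in the later theory; see Laurent (1996), Efromovich and Low (1996), Giné and Nickl (2008) and Castillo and Rousseau (2015). Ritov, Bickel, Gamst and Kleijn (2014) obtained root $n$ rates at almost every parameter under a prior, but assumed that a uniformly root $n$ consistent estimator exists.

The densities behind (1.3) hide their roughness at frequencies too high to be detected. Common models of roughness behave differently: they follow power laws, possibly with an exponent that changes from place to place. One may then try to extrapolate from the visible frequencies to the invisible ones. With a continuum of unknown exponents this extrapolation is severely ill-posed.

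This paper finds the exact exponent of accuracy of the extrapolation. It yields a new threshold for root $n$ estimation, strictly between $2m$ and $2m+1/4$, and selectors that attain (1.2) above it. To our knowledge, neither the exponent nor the threshold has appeared before.

Several of our tools have precedents. Cancelling finitely many known powers in a bias is the generalized jackknife of Schucany and Sommers (1977). Treating a quadratic functional as linear in the squared coefficients, and the duality between linear estimators and hardest pairs, come from Donoho and Nussbaum (1990) and Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) solved a dual problem of this kind by complex analysis. Harmonic measure is known to govern stable analytic continuation (Trefethen (2020)), and Brown and Grabovsky (2024) found an arcsine exponent for extrapolating completely monotone functions.

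The results are stated in Section 2, their limits are discussed in Section 3, and all proofs are in the Appendix.

## 2. Main Results

Define the spectral tail of $f$ by

$$S_f(T)=\frac1\pi\int_T^\infty|\varphi(t)|^2dt .$$

Smoothness $s$ in the $L_2$ sense corresponds to $S_f(T)=O(T^{-2s})$. Let $A\subset(0,\infty)$ be a nonempty compact set, put $s=\min A$, and let

$$\max A\le r\le s+1/4 .$$

Denote by $\mathcal P(A,r,M)$ the class of densities $f\le M$ such that

$$\Big|S_f(T)-\int_A T^{-2\alpha}\,\nu(d\alpha)\Big|\le MT^{-2r},\qquad T\ge1,\tag{2.1}$$

for some signed measure $\nu$ of total variation $\|\nu\|\le M$. The measure $\nu$ is unknown. When $A=\{r\}$, this is an ordinary smoothness class.

Fix an integer $m$ with $0\le m<s$, and start a Brownian motion in the complex plane at the point $m$. Put

$$\rho=\Pr\{\text{the motion reaches the line }\Re z=-1/4\text{ before it meets }A\text{ or the line }\Re z=r\}.\tag{2.2}$$

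An estimator $\hat\theta$ of $\theta_m$ is called *efficient at* $f$ if

$$\hat\theta-\theta_m(f)=\frac2n\sum_{i=1}^n\{(-1)^mf^{(2m)}(X_i)-\theta_m(f)\}+o_p(n^{-1/2}).\tag{2.3}$$

The first theorem identifies $\min(\rho,1/2)$ as the minimax exponent.

**Theorem 1.** *Let $A,r,m$ be as above, let $M\ge1$, and write $\mathcal P=\mathcal P(A,r,M)$.*

(i) *For each $\beta<\min(\rho,1/2)$ there is an estimator with $\sup_{\mathcal P}E_f\{\hat\theta-\theta_m(f)\}^2=O(n^{-2\beta})$. If $\rho>1/2$, there is an estimator satisfying (2.3) uniformly over $\mathcal P$.*

(ii) *For each $\beta>\min(\rho,1/2)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ {\Pr}_f\{|\hat\theta-\theta_m(f)|>n^{-\beta}\}\ge1/3 .$$

(iii) *If $A=[s,r]$, then*

$$\rho=\frac2\pi\arccos\left\{\sin\Big(\frac\pi2\cdot\frac{4m+1}{4r+1}\Big)\Big/\sin\Big(\frac\pi2\cdot\frac{4s+1}{4r+1}\Big)\right\}.\tag{2.4}$$

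At $r=s$, formula (2.4) gives the Bickel–Ritov rate (1.3). The other extreme, $r=s+1/4$, is the one produced by random fluctuations, as we show next. Call

$$G(x)=\Re\sum_{j\ge1}\xi_j\,a_j(x)e^{ijx}$$

a *random series of order* $s>0$ if the real functions $a_j$ and the real or complex variables $\xi_j$ satisfy the following conditions.

* (R1) The $\xi_j$ are independent, $E\xi_j=0$, $E|\xi_j|^2=1$, and $\sup_jE|\xi_j|^p<\infty$ for every $p$.
* (R2) $\|a_j^{(l)}\|_2=O(j^{-s-1/2+\eta})$ for every $l\ge0$ and $\eta>0$.
* (R3) $\|a_j\|_2^2=v_j(\lambda)+O(j^{-2s-3/2})$ for a finite measure $\lambda$ on $[s,\infty)$, where

$$v_j(\lambda)=\int j^{-2\alpha-1}\lambda(d\alpha).$$

One example is $a_j(x)=a(x)v_j(\lambda)^{1/2}$, where $a$ and all its derivatives are in $L_2$. Another is $a_j(x)=a(x)j^{-\alpha(x)-1/2}$, with $a\in C_c^\infty$ and any smooth function $\alpha(x)\ge s$. The latter is a series version of the multifractional processes of Benassi, Jaffard and Roux (1997).

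We say that $G$ *generates* a bounded density $f$ if $f=cG+g$ for a constant $c$ and a function $g$ in the Sobolev space $H^{s+1/2}$. Both $c$ and $g$ may depend on $G$.

**Theorem 2.** *Let $G$ be a random series of order $s$. With probability one, every density generated by $G$ satisfies*

$$S_f(T)=\frac{c^2}4\int\alpha^{-1}T^{-2\alpha}\lambda(d\alpha)+O(T^{-2r})\quad\text{for all }r<s+1/4.$$

At $r=s+1/4$, the exponent (2.4) equals

$$\rho_m(s)=\frac2\pi\arccos\left\{\sin\frac{(4m+1)\pi}{8s+4}\Big/\cos\frac{\pi}{8s+4}\right\}.$$

This function has a positive derivative on $(m,\infty)$. It equals $1/2$ at the unique $s_m>m$ with

$$\sqrt2\,\sin\frac{(4m+1)\pi}{8s_m+4}=\cos\frac{\pi}{8s_m+4}.\tag{2.5}$$

Comparing the two sides at $2m$ and at $2m+1/4$ shows that $2m<s_m<2m+1/4$.

For the negative results we use the Fejér density $f_0(x)=2\{1-\cos(x/2)\}/(\pi x^2)$, whose characteristic function is $\varphi_0(t)=(1-2|t|)_+$. Given variances $v=(v_j)$, let

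$$g(x)=\sum_{j\ge1}c_j\cos jx,\quad c_j\text{ independent }N(0,v_j),\qquad f_g=f_0(1+g).\tag{2.6}$$

Then $f_g$ is a density when $\|g\|_\infty<1$. If $v=v(\lambda)$ for a finite measure $\lambda$ on $[s,\infty)$, it is generated by the random series $f_0g$, which has order $s$.

**Theorem 3.** *Let $m\ge0$.*

(i) *There is an estimator, depending only on $m$, which is efficient at every density that belongs to $\mathcal P([s,s+\frac14],s+\frac14,M)$ for some $s>s_m$ and some $M$. In particular, for every random series of order $s>s_m$, it is almost surely efficient at all the densities generated.*

(ii) *Let $m<s<s_m$ and $\beta>\rho_m(s)$, so that $\beta=1/2$ is allowed. For every estimator there is a finite measure $\lambda$ on $[s,s+\frac14]$ with the following property. Under (2.6) with $v=v(\lambda)$, with positive probability, $f_g$ is a density at which $\hat\theta-\theta_m(f_g)$ is not $O_p(n^{-\beta})$.*

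We now return to bandwidth selection. Write $\mu_j=\int|x|^jw(x)dx$, and say that a selector $\hat h$ *attains the information bound at* $f$ if

$$n^{1/2}\{\hat h/h_k(f)-1\}\to N(0,B_k^2(f))\quad\text{in distribution.}$$

**Theorem 4.** *Let $k\ge0$ and $m=k+2$, and assume that $\mu_4<\infty$ and $w\in H^k$.*

(i) *There is a selector, depending only on $k$ and $w$, which attains the information bound at all the densities in Theorem 3(i).*

(ii) *Let $2k+4<s<s_m$. For every selector $\hat h$ there is a finite measure $\lambda$ on $[s,s+\frac14]$ such that, under (2.6) with $v=v(\lambda)$, with positive probability $f_g$ is a density at which $\hat h/h_k(f_g)-1$ is not $O_p(n^{-1/2})$.*

(iii) *There is a selector, depending only on $k$ and $w$, which attains the information bound at every bounded density satisfying*

$$S_f(T)=cT^{-2\alpha}+O(T^{-2r})\quad\text{for some }c\ge0,\ \alpha>2k+4,\ r>2k+17/4.$$

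By Theorem 2, part (iii) applies almost surely to every random series of order $s>2k+4$ for which $\lambda$ is a point mass. Table 1 compares the thresholds. For $k=0,1,2$, more than nine tenths of the extra quarter is removed, and Theorem 4(ii) shows that the rest cannot be.

Table 1. Smoothness thresholds.

| Target | $m$ | Finite information, $2m$ | Random series, $s_m$ | Bickel–Ritov, $2m+1/4$ |
|---|---|---|---|---|
| $\int f^2$ | 0 | 0 | 0.1380 | 0.25 |
| $\int (f')^2$ | 1 | 2 | 2.0384 | 2.25 |
| $h_0(f)$ | 2 | 4 | 4.0217 | 4.25 |
| $h_1(f)$ | 3 | 6 | 6.0151 | 6.25 |
| $h_2(f)$ | 4 | 8 | 8.0115 | 8.25 |

**Remark 1.** Formula (2.2) has an informal explanation. A spectrum restricted only by $S_f(T)=O(T^{-2s})$ can be built from powers $T^{-2\alpha}$ with complex $\alpha$ anywhere in the half-plane $\Re\alpha\ge s$. The chance of reaching $\Re z=-1/4$ before that half-plane is the gambler's ruin probability $(s-m)/(s+1/4)$, which is the exponent in (1.3). Under (2.1), the part of the half-plane to the left of $r$ shrinks to the real set $A$.

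**Remark 2.** If $A$ has logarithmic capacity zero, for instance if it is countable, the Brownian motion misses it. The exponent is then the same as for densities of smoothness $r$.

**Remark 3.** In Theorem 4(ii), $g$ is almost surely Hölder of every order below $s$, and each derivative of $f_0$ is $O(x^{-2})$. These densities therefore satisfy the smoothness hypothesis of Theorem 1 of Wu and Lin (2000), and $B_k(f_g)$ is finite.

## 3. Concluding Remarks

Whether the bound (1.2) can be attained between $2k+4$ and $2k+17/4$ derivatives depends on the form of the spectrum. One unknown power law requires no extra smoothness. An unknown superposition of power laws, with fluctuations of the size found in random series, requires smoothness $s_{k+2}$.

Some questions are not settled here. Theorem 1 gives the exponent but not the logarithmic factors, and its estimators depend on $A$ and $r$. The case $r>s+1/4$ and the boundary case $s=s_m$ are not treated. The selector of Theorem 4(iii) covers all bounded densities of ordinary smoothness above $2m+1/4$, but that of Theorem 4(i) is shown to cover them only above $s_m+1/4$. All results are asymptotic, and we make no claim about moderate sample sizes.

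## Appendix. Proofs

Put

$$\kappa=2m+\tfrac12,\qquad b=2s+\tfrac12,\qquad L=2r+\tfrac12,\qquad T_n=n^{1/L},$$

so that $\kappa<b\le L\le2s+1$. Let

$$\Sigma=\{0\le\Re z\le L\},\qquad J=\{2\alpha+\tfrac12:\alpha\in A\},\qquad\Gamma=J\cup\{\Re z=L\}.$$

After the map $z\mapsto2z+1/2$, the number $\rho$ is the probability that Brownian motion from $\kappa$ reaches the imaginary axis before $\Gamma$. In particular $\rho\le1-\kappa/L$. The letter $C$ denotes constants that do not depend on $n$.

We state five lemmas, prove them, and then prove the theorems. The first two construct the estimators. Call $P$ an *$\epsilon$-filter* if it is analytic in a neighborhood of $\Sigma$, real on $[0,L]$, and

$$P(\kappa)=1,\qquad|P|\le n\epsilon\ \text{ on }\Sigma,\qquad|P|\le\epsilon\ \text{ on }\Gamma.$$

**Lemma 1.** (a) *If $A=[s,r]$, then (2.4) holds, and $P_n/P_n(\kappa)$ is a $2n^{-\rho}$-filter, where*

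$$P_n(z)=\cosh\Big\{\frac{2\log n}\pi\arccos\sigma(z)\Big\},\qquad\sigma(z)=\frac{\sin(\pi z/2L)}{\sin(\pi b/2L)}.$$

(b) *For any $A$ and any $\beta<\rho$, an $n^{-\beta}$-filter exists for all large $n$.*

Given a filter, define

$$H(z)=\frac{P(z)e^{(z-\kappa)^2}}{z-\kappa},\qquad W(t)=-\frac1{2\pi}\int_{-\infty}^\infty H(iy)\,t^{iy-\kappa}dy,\quad t>0.$$

The function $W$ is real. Let $K$ be the even $L_2$ function with Fourier transform $t^{2m}W(|t|)$, and set

$$\hat\theta_P=\frac1{n(n-1)}\sum_{i\ne j}K(X_i-X_j).$$

Write $\hat a(t)=\int a(x)e^{-itx}dx$ for Fourier transforms. Let $u_n$ be the function with transform $t^{2m}\hat f(t)1(|t|\le T_n)$.

**Lemma 2.** *For every $\epsilon$-filter $P$, every $f\in\mathcal P(A,r,M)$ and $n\ge3$,*

$$E_f\Big[\hat\theta_P-\theta_m(f)-\frac2n\sum_i\{u_n(X_i)-Eu_n(X_1)\}\Big]^2\le C\epsilon^2\log^2n .$$

*The constant depends only on $m,M,s,r$. It is bounded when $(s,r)$ ranges over a compact subset of $\{m<s\le r\le s+1/4\}$.*

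The next two lemmas give the lower bounds. The translates $\varphi_0(\cdot-j)$ do not overlap, so in the model (2.6)

$$\theta_m(f_g)=\theta_m(f_0)+\sum_jp(j)c_j^2,\qquad p(j)=\frac1{4\pi}\int(j+t)^{2m}\varphi_0^2(t)dt.\tag{A.1}$$

Here $p(j)=\sum_{l=0}^{2m}p_lj^l$ is a polynomial with $p_{2m}>0$.

**Lemma 3.** *Suppose that $\rho<1-\kappa/L$. There is $c>0$ such that, for all large $n$, some signed measure $\nu_n$ on $A$ satisfies*

$$\|\nu_n\|\le1,\qquad\sum_j\min(n,j^L)^2v_j(\nu_n)^2\le1,\tag{A.2}$$

*and $\sum_{j>T_n}p(j)v_j(\nu_n)\ge cn^{-\rho}(\log n)^{-1/2}$.*

For an estimator $\hat\theta$ and an exponent $\beta$, let

$$R_n(v)=\Pr\{\|g\|_\infty<1,\ |\hat\theta-\theta_m(f_g)|>n^{-\beta}\},$$

where $g$ is drawn from (2.6) and the sample is then drawn from $f_g$. Put $\delta_n=1/\log n$, and let $\nu_n=\nu_n^+-\nu_n^-$ be the Jordan decomposition.

**Lemma 4.** *There is $\delta_0=\delta_0(s)>0$ with the following property. Suppose that $\rho<\beta<1-\kappa/L$. Let $\lambda_0\ge0$ be a measure on $A$ of mass less than $\delta_0$, and put $\lambda^\pm=\lambda_0+\delta_n\nu_n^\pm$. Let $v^-=v(\lambda^-)$, and let $v_j^+$ equal $v_j^-$ for $j\le T_n$ and $v_j(\lambda^+)$ for $j>T_n$. Then, uniformly over estimators,*

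$$\max\{R_n(v^+),R_n(v^-)\}\ge0.45-o(1).$$

The last lemma passes between $\theta_m$ and the bandwidth. It plays the role of Lemmas 1 and 3 of Wu and Lin (2000). Let $m=k+2$, let $\omega$ be the characteristic function of $w$, and let $\varphi_n$ be the empirical characteristic function. With $\tau=n^{1/(4m+1)}$, define

$$q(x)=-\frac{2\omega'(x)\{1-\omega(x)\}}{\mu_2^2x^3}-1,\qquad\hat Q(h)=\frac1\pi\int_0^\tau t^{2m}q(ht)|\varphi_n(t)|^2dt,$$

$$\Psi(h)=\frac{(2k+1)\theta_k(w)}{\mu_2^2\,nh^{2m+1}}-\hat Q(h).$$

**Lemma 5.** *Let $w$ be as in Theorem 4, and let $f\in H^{2m}$. If $\tilde h/h_k(f)\to1$ in probability, then*

$$\Psi(\tilde h)-\theta_m(f)=-\{(2m+1)\theta_m(f)+o_p(1)\}\{\tilde h/h_k(f)-1\}+o_p(n^{-1/2}).\tag{A.3}$$

*If $\hat\theta$ is efficient at $f$, then the smallest positive root of $\Psi(h)=\hat\theta$ (taken to be 1 if there is none) attains the information bound at $f$.*

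**Proof of Lemma 1.** (a) Recall that $\sin(x+iy)=\sin x\cosh y+i\cos x\sinh y$. Hence $\Re\sigma\ge0$ on $\Sigma$, and $\sigma$ is imaginary on $\Re z=0$. Moreover, for $z\in\Sigma$, $\sigma(z)\in[1,\infty)$ exactly when $z\in\Gamma$.

On $[1,\infty)$ the principal arccosine has the boundary values $\pm i\,\mathrm{arccosh}$. Therefore $U=(2/\pi)\Re\arccos\sigma$ is continuous on $\Sigma$ with values in $[0,1]$, and is harmonic in the interior off $\Gamma$. It equals 1 on the imaginary axis and 0 on $\Gamma$. Optional stopping gives $\rho=U(\kappa)$, which is (2.4).

The two boundary values have the same square, so $\arccos^2$ is analytic off $(-\infty,-1]$. Since $\cosh$ is even, $P_n$ is analytic near $\Sigma$ and real on $[0,L]$. Finally, $|P_n|\le n^{U}$ and $P_n(\kappa)\ge n^\rho/2$.

(b) Fix $\eta>0$, and let $J'\subset(\kappa,L)$ be a closed real neighborhood, of small radius, of $J\cap[b,L-\eta]$. It is a finite union of intervals, possibly empty. Let $U'(z)$ be the probability of reaching the imaginary axis from $z$ before $J'\cup\{\Re z=L\}$. A compact path that avoids $J$ also avoids a neighborhood of $J$, so we can arrange that $U'(\kappa)\ge\rho-\eta$.

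The function $1-\Re z/L-U'(z)$ is bounded, continuous, nonnegative and superharmonic in the strip. It is harmonic off $J'$ and vanishes on both edges. By the Riesz decomposition (see Ransford (1995)), it is the Green potential of a finite measure $\gamma$ on $J'$:

$$1-\frac{\Re z}L-U'(z)=\int\log\frac1{|\Theta_a(z)|}\,\gamma(da),\qquad\Theta_a(z)=\frac{\sin\{\pi(a-z)/2L\}}{\sin\{\pi(a+z)/2L\}}.$$

Indeed, $\Theta_a$ is bounded on $\Sigma$, has modulus one on both edges, and has a single simple zero, at $a$.

For each $n$ choose finitely many points $a_i\in J'$ such that $(\log n)^{-1}\sum_i\delta_{a_i}\to\gamma$ weakly. Put $\tilde P(z)=n^{1-z/L}\prod_i\Theta_{a_i}(z)$. Then $|\tilde P(z)|\le n^{1-\Re z/L}$ and $|\tilde P(\kappa)|=n^{U'(\kappa)+o(1)}$. The Green kernel is nonnegative and jointly lower semicontinuous, so $z_n\to z$ in $J'$ implies

$$\limsup_n\ \log|\tilde P(z_n)|/\log n\le U'(z)=0 .$$

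Thus $\max_{J'}|\tilde P|\le n^{o(1)}$. On the rest of $\Gamma$ we have $|\tilde P|\le n^{\eta/L}\le n^{2\eta}$. Hence $\tilde P/\tilde P(\kappa)$ is an $n^{-\rho+4\eta}$-filter for large $n$. ∎

**Proof of Lemma 2.** The function $H$ has residue 1 at $\kappa$ and Gaussian decay along vertical lines. Moving the contour gives

$$1-W(t)=\frac1{2\pi}\int H(x+iy)\,t^{x+iy-\kappa}dy,\qquad\kappa<x\le L.\tag{A.4}$$

The definition of $W$, and (A.4) with $x=L$, yield

$$|W|+|tW'|\le Cn\epsilon\,t^{-\kappa},\qquad|1-W|+|tW'|\le C\epsilon\,t^{L-\kappa}.\tag{A.5}$$

Note also that $n\epsilon\ge1$, that $S_f\le M$, and that $S_f(T)\le2MT^{-2s}$ for $T\ge1$.

*Bias.* Put $V(t)=t^{2m}\{1-W(t)\}$. By (A.5), $|V|+|tV'|\le C\epsilon t^{2r}$ for all $t$, and $|V|+|tV'|\le Cn\epsilon t^{2m}$ for $t\ge1$. The theorems of Plancherel and Fubini give

$$\theta_m(f)-E\hat\theta_P=\frac1\pi\int_0^\infty V|\varphi|^2dt=\int_0^\infty V'(t)S_f(t)dt.$$

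The range $t\le1$ contributes $O(\epsilon)$. For the range $t\ge1$ we insert (2.1) and consider one exponent at a time.

If $\max(s,r-1/\log n)\le\alpha\le r$, split the integral at $t_*=n^{1/(2s-2m)}$ to get

$$\int_1^\infty|V'|t^{-2\alpha}dt\le C\epsilon\int_1^{t_*}t^{-1+2/\log n}dt+Cn\epsilon\,t_*^{2m-2s}\le C\epsilon\log n.$$

The case $\alpha=r$ covers the remainder in (2.1).

If $\alpha\in A$ and $\alpha<r-1/\log n$, integrate by parts and apply Fourier inversion in $\log t$ to (A.4). This gives

$$\int_0^\infty V't^{-2\alpha}dt=2\alpha\int_0^\infty Vt^{-2\alpha-1}dt=2\alpha H(2\alpha+\tfrac12),$$

which is $O(\epsilon)$ because $2\alpha+1/2\in\Gamma$. Also $\int_0^1|V'|t^{-2\alpha}dt\le C\epsilon/(r-\alpha)\le C\epsilon\log n$.

Thus $|\int_1^\infty V't^{-2\alpha}dt|\le C\epsilon\log n$ for all $\alpha\in A$. Integrating against $\nu$ shows that the bias is $O(\epsilon\log n)$.

*Quadratic term.* Plancherel's theorem in $\log t$ gives

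$$\pi\|K\|_2^2=\int_0^\infty W^2t^{2\kappa}\frac{dt}t=\frac1{2\pi}\int|H(iy)|^2dy\le Cn^2\epsilon^2.$$

So the degenerate term in the Hoeffding decomposition of $\hat\theta_P$ has variance at most $2M\|K\|_2^2/\{n(n-1)\}\le C\epsilon^2$.

*Linear term.* This term is $2n^{-1}\sum_i(K*f)(X_i)$, centered. By (A.5) and summation over dyadic intervals,

$$\begin{aligned}\|K*f-u_n\|_2^2&\le C\epsilon^2\int_0^{T_n}t^{4r}|\varphi|^2dt+Cn^2\epsilon^2\int_{T_n}^\infty t^{-1}|\varphi|^2dt\\&\le C\epsilon^2\big(T_n^{4r-2s}+n^2T_n^{-2s-1}\big)\le Cn\epsilon^2,\end{aligned}$$

since $4r-2s\le L\le2s+1$. As $f\le M$, replacing $K*f$ by $u_n$ costs $O(\epsilon^2)$ in mean square. ∎

**Proof of Lemma 3.** Let $\epsilon$ be the supremum of $\Lambda(\nu)=\sum_{j>T_n}p(j)v_j(\nu)$ subject to (A.2). It is finite because $s>m$.

Send $\nu$ to the pair consisting of $\nu$ and the $\ell_2$ sequence $\{\min(n,j^L)v_j(\nu)\}$, and give such pairs the maximum of the two norms. By the Hahn–Banach theorem,

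$$\Lambda(\nu)=\Lambda_1(\nu)+\sum_jy_j\min(n,j^L)v_j(\nu),\qquad\|\Lambda_1\|\le\epsilon,\quad\|y\|_2\le\epsilon.$$

Taking $\nu$ to be a point mass shows that $|F|\le\epsilon$ on $J$, where

$$F(z)=\sum_{j>T_n}p(j)j^{-z-1/2}-\sum_jy_j\min(n,j^L)j^{-z-1/2}.$$

Put $x_0=1/\log n$. The second sum is analytic for $\Re z>0$. By the Cauchy–Schwarz inequality, its modulus is at most $Cn\epsilon(\log n)^{1/2}$ on $\Re z\ge x_0$, and at most $C\epsilon(\log n)^{1/2}$ on $\Re z=L$.

The first sum is $O(n^{\kappa/L-1})$ on $\Re z=L$. It continues meromorphically as

$$\sum_{l=0}^{2m}p_l\,\zeta(z+\tfrac12-l)-\sum_{j\le T_n}p(j)j^{-z-1/2},$$

and the last sum here is $O(n^{\kappa/L})$ on $\Sigma$. The only pole of Riemann's function $\zeta$ is a simple one at 1, with residue 1, and $\zeta$ grows at most polynomially in vertical strips. Hence

$$\Phi(z)=e^{z^2}F(z)\prod_{l=0}^{2m}(z-l-\tfrac12)$$

is analytic and bounded on $x_0\le\Re z\le L$. Its value $\Phi(\kappa)=e^{\kappa^2}(2m)!\,p_{2m}$ is a positive constant. With $\epsilon'=\epsilon(\log n)^{1/2}+n^{\kappa/L-1}$, we have $|\Phi|\le C\epsilon'$ on $\Gamma$ and $|\Phi|\le Cn\epsilon'$ on $\Re z=x_0$.

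Let $\rho'$ be the probability that Brownian motion from $\kappa$ reaches $\Re z=x_0$ before $\Gamma$. From that line it reaches the imaginary axis before $\Re z=b$ with probability $1-x_0/b$. Hence $\rho'\le\rho+x_0/b$. Since $\log|\Phi|$ is subharmonic and bounded above, optional stopping gives

$$|\Phi(\kappa)|\le C\epsilon'n^{\rho'}\le C\epsilon'n^\rho .$$

By assumption $n^{\kappa/L-1}=o(n^{-\rho})$. So $\epsilon\ge2cn^{-\rho}(\log n)^{-1/2}$ for some $c>0$ and all large $n$. ∎

**Proof of Lemma 4.** Suppose that $v_j\le\delta j^{-2s-1}$ in (2.6). By the Salem–Zygmund bound (Kahane (1985), Chapter 6), the block $2^l\le j<2^{l+1}$ of the series has expected supremum norm at most $C\{\delta(l+1)\}^{1/2}2^{-ls}$. Therefore

$$E\|g\|_\infty\le C_s\delta^{1/2}.\tag{A.6}$$

Choose $\delta_0$ with $C_s\delta_0^{1/2}\le1/20$.

Let $g^0,g^+,g^-$ be independent series (2.6), where $g^0$ has variances $\min(v_j^+,v_j^-)$ and $g^\pm$ has variances $d_j^\pm=v_j^\pm-\min(v_j^+,v_j^-)$. Then $g^0+g^\pm$ has variances $v^\pm$. For large $n$, the event $\Omega=\{\|g^0\|_\infty\le1/2\}$ has probability at least $0.9$. We have $d_j^\pm=0$ for $j\le T_n$, and (A.2) gives

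$$d_j^\pm\le\delta_nj^{-2s-1},\qquad n^2\sum_j(d_j^\pm)^2\le\delta_n^2.$$

By (A.6), the events $\Omega^\pm=\{\|g^\pm\|_\infty\le1/4\}$ have probability tending to one.

*Separation.* Let $\theta^\pm$ be the value of (A.1) for $g^0+g^\pm$. Let $t^\pm$ be the same expression with $c_j^2$ replaced by $v_j^\pm$ for $j>T_n$. Then $t^\pm$ depends only on $g^0$, and Lemma 3 gives $t^+-t^-\ge4n^{-\beta}$ for large $n$. Moreover,

$$E(\theta^\pm-t^\pm)^2\le C\sum_{j>T_n}j^{4m-4s-2}\le Cn^{2\kappa/L-2}=o(n^{-2\beta}).\tag{A.7}$$

*Indistinguishability.* Fix $g^0$ in $\Omega$ and a sign, and put

$$Z=E_{g^\pm}\Big[1_{\Omega^\pm}\prod_{i=1}^n\Big\{1+\frac{g^\pm(X_i)}{1+g^0(X_i)}\Big\}\Big].$$

This is the density, with respect to sampling from $f_{g^0}$, of the mixture over $g^\pm$ restricted to $\Omega^\pm$. Under $f_{g^0}$ we have $EZ=\Pr(\Omega^\pm)$ and, with $g'$ an independent copy of $g^\pm$,

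$$EZ^2\le E\exp\Big\{n\int\frac{g^\pm g'f_0}{1+g^0}\Big\}.$$

The integral is a bilinear form in two independent standard normal sequences. Since $\int f_0\cos jx\cos lx\,dx=\frac121(j=l)$ and $1+g^0\ge1/2$, its matrix lies between $0$ and $\mathrm{diag}(d_j^\pm)$. Its eigenvalues $e_j$ therefore satisfy $n^2\sum e_j^2\le\delta_n^2$, and

$$EZ^2\le\prod_j(1-n^2e_j^2)^{-1/2}\le(1-\delta_n^2)^{-1/2}.$$

Thus $E|Z-1|\to0$, uniformly over $g^0$ in $\Omega$.

When the sample is drawn from $f_{g^0}$, one of the two events $\Omega\cap\{|\hat\theta-t^\pm|\ge2n^{-\beta}\}$ has probability at least $0.45$. For that sign, its intersection with $\Omega^\pm$ has probability at least $0.45-o(1)$ when the sample is drawn from $f_{g^0+g^\pm}$. Now apply (A.7). ∎

**Proof of Lemma 5.** Write $h_k=h_k(f)$ and $\theta_m=\theta_m(f)$. By Plancherel's theorem,

$$MISE_k(h)=\frac{\theta_k(w)}{nh^{2k+1}}+\frac1\pi\int_0^\infty t^{2k}\big[\{1-\omega(ht)\}^2-n^{-1}\omega^2(ht)\big]|\varphi|^2dt.$$

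The term containing $\omega^2/n$ is $O(1/n)$ uniformly in $h$. The squared bias term is continuous and positive, is equivalent to $\mu_2^2\theta_mh^4/4$ as $h\to0$, and tends to $\theta_k(f)>0$ as $h\to\infty$. So a minimizer exists for large $n$, and every minimizer is of exact order $n^{-1/(2m+1)}$.

Let $Q(h)=\pi^{-1}\int_0^\infty t^{2m}q(ht)|\varphi|^2dt$. Setting the derivative of $MISE_k$ to zero and using $|\omega'(x)|\le\mu_2|x|$, we obtain

$$\frac{(2k+1)\theta_k(w)}{\mu_2^2\,nh_k^{2m+1}}=\theta_m+Q(h_k)+O(n^{-1}h_k^{-2}).\tag{A.8}$$

The error term is $O(n^{-3/5})$. Since $\mu_4<\infty$, Taylor's theorem gives $|q(x)|+|xq'(x)|\le Cx^2$ for all $x>0$. Hence $|Q(h)|+|hQ'(h)|\le Ch^2$.

Next, $E\big||\varphi_n|^2-|\varphi|^2\big|\le2|\varphi|n^{-1/2}+n^{-1}$, and $t^{2m}\varphi\in L_2$. It follows that

$$E\sup_{h>0}h^{-2}|\hat Q(h)-Q(h)|\le C\big(\tau^{5/2}n^{-1/2}+\tau^{2m+3}n^{-1}+\tau^{2-2m}\big)\le Cn^{-1/2+5/(8m+2)}.$$

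Because $5/(8m+2)<2/(2m+1)$, we get $\hat Q-Q=o_p(n^{-1/2})$ uniformly on $(0,2h_k]$. Combining this with (A.8) and the mean value theorem proves (A.3).

On $(0,2h_k]$ the function $\Psi$ is continuous and equals $\{\theta_m+o(1)\}(h_k/h)^{2m+1}+o_p(1)$ uniformly. So, with probability tending to one, the smallest root $\hat h$ of $\Psi(h)=\hat\theta$ exists, and $\hat h/h_k\to1$ in probability. The last assertion follows from (A.3), (2.3) and the central limit theorem. ∎

**Proof of Theorem 1.** Part (iii) is contained in Lemma 1(a).

(i) Apply Lemma 2 to a filter from Lemma 1(b), with $\epsilon=n^{-\beta'}$ and $\beta<\beta'<\rho$. The linear term has variance at most $4M\|u_n\|_2^2/n$. If $s>2m$, then $\|u_n\|_2$ is bounded. If $s\le2m$, then

$$\|u_n\|_2^2\le CT_n^{4m-2s}\log n\le Cn^{2\kappa/L-1}\log n\le Cn^{1-2\rho}\log n.$$

This proves the risk bound. If $\rho>1/2$, then $2s+1\ge L>2\kappa$, so $s>2m$. Hence $u_n\to(-1)^mf^{(2m)}$ in $L_2$, uniformly over $\mathcal P$, and choosing $\beta'>1/2$ gives (2.3).

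(ii) If $\beta>1/2$, take $\beta'\in(1/2,\beta)$ and a small $c_0>0$. Consider the densities $f_0(1+c\cos x)$ with $c=c_0$ and $c=c_0+n^{-\beta'}$. Both lie in $\mathcal P$, their sample laws merge in total variation, and their values of $\theta_m$ differ by order $n^{-\beta'}$. This settles the case $\beta>1/2$.

Now let $\beta>\rho$. It suffices to treat $M=1/2$ under the extra assumptions $\rho<1-\kappa/L$ and $r<s+1/4$, for the following reasons.

* If $\rho=1-\kappa/L$, use the subclass $\mathcal P([r,r'],r',1/2)\subset\mathcal P(A,r,1)$ with $r'$ slightly above $r$. By (2.4) it meets the extra assumptions, and its exponent is below $\beta$.
* If $\rho<1-\kappa/L$, replace $A$ by $A\cap[s+\eta,r]$. Brownian motion does not hit a given point, so the new exponent tends to $\rho$ as $\eta\to0$.

By decreasing $\beta$, we may also assume that $\beta<1-\kappa/L$.

Apply Lemma 4 with $\lambda_0=0$. It remains to show that $f_g\in\mathcal P(A,r,1/2)$ with probability tending to one under $v^\pm$. By (A.6), $\|g\|_\infty\to0$ in probability, and $f_0\le1/(4\pi)$. At half-integers $T$ we have $S_{f_g}(T)=p_{2m}\sum_{j>T}c_j^2$. We approximate this sum in three steps.

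First, comparing sums with integrals gives

$$\sum_{j>T}v_j(\lambda^\pm)=\int(2\alpha)^{-1}T^{-2\alpha}\lambda^\pm(d\alpha)+O(\delta_nT^{-2s-1}).$$

Second, (A.2) and the Cauchy–Schwarz inequality give

$$\sum_{j>T}|v_j^\pm-v_j(\lambda^\pm)|\le\delta_n\Big(\sum_{j>T}j^{-2L}\Big)^{1/2}\le C\delta_nT^{-2r}.$$

Third, the series $\sum_jj^{2r}(c_j^2-v_j^\pm)$ has variance $O(\delta_n^2)$, because $r<s+1/4$. Kolmogorov's maximal inequality and summation by parts then give

$$\sup_TT^{2r}\Big|\sum_{j>T}(c_j^2-v_j^\pm)\Big|=O_p(\delta_n).$$

Since $S_{f_g}$ is monotone, the resulting expansion extends to all $T\ge1$. Thus (2.1) holds with a constant that is $O_p(\delta_n)$. ∎

**Proof of Theorem 2.** Below, $\eta>0$ is arbitrarily small and $p$ is arbitrarily large. Condition (R2) gives

$$\int(1+|t|)^p|\hat a_j(t)|^2dt\le Cj^{-2s-1+\eta}.\tag{A.9}$$

The series $G$ converges in $L_2$ almost surely, and $2\hat G=Z_1+Z_2$, where

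$$Z_1(t)=\sum_j\xi_j\hat a_j(t-j),\qquad Z_2(t)=\sum_j\bar\xi_j\hat a_j(t+j).$$

Almost surely $|\xi_j|=O(j)$, so by (A.9) the norm of $Z_2$ in $L_2(T,\infty)$ is $O(T^{-s-1})$. Put

$$Y(T)=\int_T^\infty|Z_1|^2dt=\sum_{j,l}\xi_j\bar\xi_l\,y_{jl},\qquad y_{jl}=\int_T^\infty\hat a_j(t-j)\overline{\hat a_l(t-l)}\,dt.$$

By (A.9),

$$\big|y_{jj}-2\pi\|a_j\|_2^2\,1(j>T)\big|\le Cj^{-2s-1+\eta}(1+|j-T|)^{-p}.$$

Summing over $j$ and using (R3), we find

$$EY(T)=\pi\int\alpha^{-1}T^{-2\alpha}\lambda(d\alpha)+O(T^{-2s-1/2}).$$

Let $b_j^2=\int_T^\infty(1+|t-j|)^2|\hat a_j(t-j)|^2dt$. Since $(1+|t-j|)(1+|t-l|)\ge1+|j-l|$, we have $|y_{jl}|\le b_jb_l/(1+|j-l|)$. By (A.9), $b_j^2\le Cj^{-2s-1+\eta}$ for all $j$, and $b_j^2\le CT^{2-p}$ for $j\le T/2$. Hence

$$\sum_{j,l}|y_{jl}|^2\le C\sum_jb_j^4\le CT^{-4s-1+2\eta}.$$

Under (R1), the moment inequality for quadratic forms (Bai and Silverstein (2010), Lemma B.26) gives

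$$E|Y-EY|^p\le C\Big(\sum_{j,l}|y_{jl}|^2\Big)^{p/2},\qquad p\ge2;$$

it extends from finite to infinite sums by Fatou's lemma. By the Borel–Cantelli lemma, $Y(T)=EY(T)+O(T^{-2s-1/2+2\eta})$ almost surely along the integers. Monotonicity extends the resulting expansion of $Y$ to all real $T\ge1$.

Finally, let $f=cG+g$. In $L_2(T,\infty)$, the function $Z_1$ has norm $O(T^{-s})$, and $\hat f-cZ_1/2$ has norm $O(T^{-s-1/2})$. So $S_f(T)=c^2Y(T)/(4\pi)+O(T^{-2s-1/2})$. ∎

**Proof of Theorem 3.** (i) Put $s(n)=s_m+(\log n)^{-1/2}$, and use the filter of Lemma 1(a) for $A=[s(n),s(n)+\frac14]$ and $r=s(n)+\frac14$. Since $\rho_m'(s_m)>0$, its constant $\epsilon=2n^{-\rho_m(s(n))}$ satisfies $\epsilon\log n=o(n^{-1/2})$.

A density as in the statement belongs to $\mathcal P(A,r,2M)$ for all large $n$, because exponents above $r$ can be moved into the remainder. Also $u_n\to(-1)^mf^{(2m)}$ in $L_2$, as $s>2m$. Lemma 2, with its uniform constant, gives (2.3). For a random series of order $s>s_m$, choose $s'\in(s_m,s)$ and apply Theorem 2 with $r=s'+1/4$.

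(ii) Take $A=[s,s+\frac14]$ and $r=s+\frac14$, so that $L=2s+1$ and $\rho=\rho_m(s)<1-\kappa/L$. Define $R_n$ with an exponent $\beta_0$ satisfying $\rho<\beta_0<\min(\beta,1-\kappa/L)$. Let $\mathcal L$ be the set of nonnegative measures on $A$ of mass at most $\delta_0$. It is complete in the total variation metric. Put

$$\mathcal L_N=\{\lambda\in\mathcal L:R_n(v(\lambda))\le1/4\text{ for all }n\ge N\}.$$

*Each $\mathcal L_N$ is closed.* Let $\lambda_i\to\lambda$, and build the series $g_i$ and $g$ from the same standard normal variables. We have

$$\{v_j(\lambda_i)^{1/2}-v_j(\lambda)^{1/2}\}^2\le\|\lambda_i-\lambda\|j^{-2s-1}.$$

By (A.6) and (A.1), $\|g_i-g\|_\infty\to0$ and $\theta_m(f_{g_i})\to\theta_m(f_g)$ in probability. The inequalities defining $R_n$ are strict, so Fatou's lemma along almost surely convergent subsequences gives $R_n(v(\lambda))\le\liminf_iR_n(v(\lambda_i))$.

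*Each $\mathcal L_N$ has empty interior.* Any nonempty open subset of $\mathcal L$ contains a measure $\lambda_0$ of mass less than $\delta_0$ with an atom at $s$, of mass $a>0$ say. For large $n$ it also contains the measures $\lambda^\pm$ of Lemma 4. Since $v_j(\lambda^-)\ge aj^{-L}$, (A.2) gives

$$\sum_{j\le T_n}\{v_j(\lambda^+)/v_j(\lambda^-)-1\}^2\le\delta_n^2/a^2\to0.$$

Thus the Kullback–Leibler divergence between the Gaussian laws with variances $v(\lambda^+)$ and $v^+$ tends to zero. Lemma 4 now yields $\max_\pm R_n(v(\lambda^\pm))>1/4$ for large $n$.

By Baire's theorem, some $\lambda\in\mathcal L$ lies in no $\mathcal L_N$, so $R_n(v(\lambda))$ does not tend to zero. By bounded convergence, there is a set of $g$ of positive probability on which $\|g\|_\infty<1$ and $\Pr_{f_g}\{|\hat\theta-\theta_m(f_g)|>n^{-\beta_0}\}$ does not tend to zero. For these $g$ the error is not $O_p(n^{-\beta})$. ∎

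**Proof of Theorem 4.** Part (i) follows from Theorem 3(i) and Lemma 5.

For (ii), apply Theorem 3(ii) with $\beta=1/2$ to the estimator $\Psi(\hat h)$. Since $s>2m$, we have $f_g\in H^{2m}$ almost surely. By (A.3), if $\hat h$ had relative error $O_p(n^{-1/2})$ at $f_g$, then $\Psi(\hat h)$ would be root $n$ consistent there.

For (iii), by Lemma 5 it is enough to construct an efficient estimator of $\theta_m$. Set aside $\lceil n^{1/2}\rceil$ observations, with empirical characteristic function $\tilde\varphi$. Removing them does not affect (2.3), and we still write $n$ for the size of the remaining sample. Put $T=\exp\{(\log n)^{1/2}\}$ and

$$\hat D=\frac1\pi\int_T^{2T}|\tilde\varphi|^2dt .$$

Let $\hat\alpha$ be the point of $[2m,2m+\frac14]$ nearest to $-\log\hat D/(2\log T)$. Define

$$r_n=2m+\tfrac14+(\log\log n)^{-1/2},\qquad L=2r_n+\tfrac12,\qquad N=\lceil3\log n/\log\log n\rceil,$$

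$$\Theta(z)=\frac{2\hat\alpha+\frac12-z}{2\hat\alpha+\frac12+z},\qquad P(z)=n^{(\kappa-z)/L}\Big\{\frac{\Theta(z)}{\Theta(\kappa)}\Big\}^N,\qquad\epsilon=4^Nn^{\kappa/L-1}.$$

Then $\epsilon\log n=o(n^{-1/2})$. We have $|\Theta|\le1$ on $\Sigma$ and $\Theta(\kappa)\ge2m/(6m+1)\ge1/4$. Hence $|P|\le n\epsilon$ on $\Sigma$ and $|P|\le\epsilon$ on $\Re z=L$.

Suppose first that $c=0$ or $\alpha>2m+1/4$. Then $f\in\mathcal P(\{r_n\},r_n,M)$ for a fixed $M$ and all large $n$, and $P$ is an $\epsilon$-filter for this class whatever the value of $\hat\alpha$.

Otherwise $f\in\mathcal P(\{\alpha\},r_n,M)$ for a fixed $M$ and all large $n$. The difference $D=S_f(T)-S_f(2T)$ has exact order $T^{-2\alpha}$, while $E|\hat D-D|=O(Tn^{-1/4})=o(D)$. So $\hat\alpha-\alpha=O_p\{(\log n)^{-1/2}\}$. With probability tending to one,

$$|\Theta(2\alpha+\tfrac12)|^N\le(\log n)^{-N/3}\le n^{-1},$$

and then $P$ is an $\epsilon$-filter for this class.

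In both cases, apply Lemma 2 conditionally on the observations set aside. Since $u_n\to(-1)^mf^{(2m)}$ in $L_2$, the estimator $\hat\theta_P$ satisfies (2.3). ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer, New York.

Benassi, A., Jaffard, S. and Roux, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* **13**, 19-90.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381-393.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* **56**.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353-2383.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668-701.

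Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290-323.

Efromovich, S. and Low, M. (1996). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24**, 682-686.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20**, 2057-2070.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14**, 47-61.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90**, 149-173.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd edition. Cambridge University Press.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24**, 659-681.

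Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. Mach. Learn. Res.* **65**, 1589-1618.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925-938.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**, 619-639.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* **72**, 420-423.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901-915.

Wu, T.-J. (1997). Root n bandwidth selectors for kernel estimation of density derivatives. *J. Amer. Statist. Assoc.* **92**, 536-547.

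Wu, T.-J. and Lin, Y. (2000). Information bound for bandwidth selection in kernel estimation of density derivatives. *Statist. Sinica* **10**, 457-473.
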